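# Privacy-preserving Motif Census in Directed and Undirected Graphs: Near-Optimal Worst-Case Error for Every Motif Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $k$-census of a graph lists the frequencies of all its induced $k$-vertex motifs. This paper studies how accurately the whole census can be released under edge differential privacy. Error is expected total variation distance, in the worst case over $n$-vertex graphs. Let $D_k$ be the number of motifs, and let $b=2$ for directed graphs and $b=1$ for undirected graphs. For all $2\le k\le n$ and $2/n^2\le\epsilon\le1$, we show that the optimal error is
$$\min\Big\{1,\ \frac{2^{bk}\sqrt{\min\{D_k,\ \epsilon n^2\}}}{\epsilon n^2}\Big\}$$
up to a factor $2^{O(\sqrt{\log n})}$. The factor is polylogarithmic in $n$ once $k$ exceeds a constant multiple of $\sqrt{\log(\epsilon n^2)}$. For constant $\epsilon$, directed motifs can therefore be released with vanishing error up to $(\frac12-o(1))\log_2 n$ vertices, and not beyond $\frac12\log_2n$. The Laplacian mechanism stops at $O(\sqrt{\log n})$ vertices. Our algorithm satisfies pure privacy and outputs a synthetic graph, but it is not computationally efficient. Our lower bounds also hold for $(\epsilon,\delta)$-privacy with $\delta\le\epsilon/4$.

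## 1 INTRODUCTION

Networks are often compared through the frequencies of all their small subgraphs. The triad census [16], network motifs [21], and graphlet kernels [26] are examples. These frequencies depend on private relationships, and one relationship affects many of them.

Wei, Liu, Zhang, Gao, and Xu [29] study two such statistics, the numbers of cycle triangles and flow triangles in a directed graph. They point out that dividing the privacy budget between the counts can be wasteful, and they perturb both using one joint sensitivity. This raises a general question: *what does it cost to release all motifs of a given size together?*

The answer is not clear from counting queries. There are about $2^{k(k-1)}/k!$ directed motifs on $k$ vertices, but their frequencies are tied together by nonlinear relations. We show that these relations make joint release much cheaper than joint sensitivity suggests.

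**Main Result.** Logarithms are binary. Let $b=2$ for directed graphs and $b=1$ for undirected graphs. Let $D=D_k$ be the number of isomorphism classes of $k$-vertex graphs, and put
$$M=2^{bk},\qquad \Lambda=n\sqrt\epsilon,\qquad \Phi=\min\Big\{1,\ \frac{M\min\{\sqrt D,\Lambda\}}{\Lambda^2}\Big\}.$$
The *error* of an algorithm is its expected total variation distance from the true $k$-census, maximized over all $n$-vertex inputs. As in [29], edge-CDP means edge differential privacy with a trusted server.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following hold for all $2\le k\le n$ and $2/n^2\le\epsilon\le1$.*

1. *Some $\epsilon$-edge-CDP algorithm, with no bound on its running time, outputs an $n$-vertex graph whose $k$-census has error at most $C(\log n)^8\,\Phi$.*
2. *Every $(\epsilon,\delta)$-edge-CDP algorithm with $\delta\le\epsilon/4$ has error at least $2^{-Ck}\,\Phi$.*
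3. *If $k\ge C\sqrt{\log(\epsilon n^2)}$, every such algorithm has error at least $c\min\{1,kM/\Lambda\}\ge c\,\Phi$.*

The error passes through three regimes. While $D\le\epsilon n^2$, it grows roughly as the square root of the number of motifs. It then stops depending on that number and grows as $2^{bk}/(n\sqrt\epsilon)$. Finally it becomes constant, near
$$k^*=\frac{\log(\epsilon n^2)}{2b}.$$
Precisely, the optimal error is $O(1/\log n)$ for $k\le k^*-9\log\log n$, and it is $\Omega(1)$ for $k\ge k^*$.

**Solution for Trusted Servers.** We smooth the census and take coordinatewise square roots. We then calibrate noise to the Gaussian width of the set of vectors that nearby graphs can produce. The main challenge is *how to bound this width for a nonlinear statistic*. We show that the census is approximately determined by the adjacencies in a small, staircase-shaped random sample. Only a few of these adjacencies differ between two nearby graphs, so nearby censuses have short approximate descriptions.

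**Limits for All Servers.** We hide private edges between groups of users whose other edges are public. A sampled motif identifies a set of public vertices and shows how two private users attach to it. The census thereby answers many different linear queries about the private edges. The main challenge is *how to read these queries exactly from unlabeled counts*.

Our contributions are as follows.

- We determine the worst-case error of private census release up to $2^{O(\sqrt{\log n})}$ for every motif size, and up to $O(\log^8n)$ in the range of Theorem 1.1(3).
- We prove a local metric entropy bound for motif censuses that depends on $4^{bk}$ rather than on $D_k$.
- For approximate privacy and $k^2\le n$, we give a simple algorithm with the $\sqrt{D_k}$ dependence. It uses $2^{O(k^2)}$ arithmetic operations once the census is known.

**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 proves the upper bound, and Section 5 proves the lower bounds. Section 6 concludes. Deferred proofs are in the appendix.

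## 2 RELATED WORK

**Subgraph Counting with Differential Privacy.** With a trusted server, individual subgraph counts can be released through smooth sensitivity and its variants [18, 24] or ladder functions [30]. Chen, Bai, and Peng [4] count a fixed pattern over many vertex ranges. For untrusted servers, see Imola et al. [17], Eden et al. [9], and Chen and Peng [5]. Wei et al. [29] treat directed triangles in both models. Private synthetic graphs that preserve cuts [10, 12] control each motif frequency through the counting lemma, but only to order $k^2n^{-1/2}$ at constant $\epsilon$, up to logarithms. We know of no published bounds that determine the optimal private error of the whole census as $k$ grows.

**Release of Many Linear Queries.** Hardt and Talwar [15] developed the geometric approach to linear queries. Projecting a noisy answer onto the feasible set is analyzed by Nikolov, Talwar, and Zhang [23], and Nikolov [22] obtained the corresponding rate under pure privacy. These results use linearity.

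Our output density is a distance-penalized envelope of Gaussian densities, in the spirit of private extensions [2] and inverse sensitivity [1]. We also recall a likelihood envelope being used for pure-private linear queries in a 2026 preprint of Fitzsimons, and we claim no novelty for that device. We analyze it with an inequality of McMullen [20], in the form given by Vitale [28].

**Sampling and Reconstruction.** Our sampling rule is a variant of sparse grids [27] and multi-index Monte Carlo [13]. Turning a sampling bound into an entropy bound is Maurey's method [25]. Our lower bound follows the tradition of reconstruction attacks [6], especially those on marginal tables [19]. Uniquely embedded subgraphs are a standard way to locate vertices in a random graph; see Farhadian [11].

## 3 PRELIMINARIES

### 3.1 Motif Census

Graphs have no loops. A *slot* is a possible edge: an ordered pair of distinct vertices if $b=2$, and an unordered pair if $b=1$. A graph on $[n]$ has $N=b\binom n2$ slots. The distance $d(G,G')$ is the number of slots in which $G$ and $G'$ differ. Two vertices are *adjacent* if some edge joins them. Neighbors, triangles, and cliques refer to this relation.

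For a tuple $u\in[n]^k$ of distinct vertices, $G[u]$ is the induced graph, labeled by $[k]$.

**Definition 3.1 (Census).** *The $k$-census $P_G$ is the distribution of $G[u]$ for a uniformly random tuple $u$ of distinct vertices.*

This distribution is uniform within each isomorphism class. It is therefore equivalent to the vector of induced motif counts divided by $\binom nk$, with the same $\ell_1$ distances. An estimate $\hat P$ may be any real vector, and its loss is $\frac12\|\hat P-P_G\|_1$. We use the classical estimate $D_k=\Theta(2^{b\binom k2}/k!)$ [14].

### 3.2 Edge-CDP

**Definition 3.2 (Edge-CDP [7, 8]).** *An algorithm $\mathcal A$ satisfies $(\epsilon,\delta)$-edge-CDP if $\Pr[\mathcal A(G)\in O]\le e^\epsilon\Pr[\mathcal A(G')\in O]+\delta$ for all events $O$ whenever $d(G,G')=1$. The case $\delta=0$ is $\epsilon$-edge-CDP.*

### 3.3 Properties of Gaussian Vectors

Let $z$ be a standard Gaussian vector in a Euclidean space, and let $K$ be a finite subset of the space. The *Gaussian width* of $K$ is $w(K)=\mathbb E\max_{\tau\in K}\langle z,\tau\rangle$. Let $\mathrm{Pack}(K,\alpha)$ be the largest size of a subset of $K$ whose pairwise distances exceed $2\alpha$.

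**Theorem 3.1.** *The following known inequalities hold.*

- *(Dudley; see [3].) $w(K)=O\big(\int_0^\infty\sqrt{\ln\mathrm{Pack}(K,\alpha)}\,d\alpha\big)$.*
- *(Vitale [28].) $\mathbb E\max_{\tau\in K}\exp(\langle z,\tau\rangle-\|\tau\|^2/2)\le\exp(w(K))$.*
- *(Concentration; see [3].) If $h$ is $1$-Lipschitz and $s\ge0$, then $\Pr[h(z)>\mathbb Eh(z)+s]\le e^{-s^2/2}$.*

If $0\in K$, then every $\tau\in K$ satisfies
$$\|\tau\|=\sqrt{2\pi}\;\mathbb E\max\{0,\langle z,\tau\rangle\}\le\sqrt{2\pi}\,w(K).\tag{1}$$

## 4 CENSUS RELEASE WITH EDGE-CDP

This section proves Theorem 1.1(1). We may assume that $n$ is large. If $k>\log n$, then $M\ge\Lambda$ and $\sqrt D\ge\Lambda$, so $\Phi=1$ and any fixed output suffices. We therefore assume $k\le\log n$, except in Theorem 4.6.

### 4.1 Problem Statement and Strawman Solution

**Problem 1.** *Given a graph $G$ with public vertices and private edges, release an estimate of $P_G$ under $\epsilon$-edge-CDP.*

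**Strawman Solution.** One edge changes the census by $O(k^2/n^2)$ in $\ell_1$. Adding Laplacian noise at this joint sensitivity to all $D$ frequencies gives error $\Theta(k^2D/(\epsilon n^2))$. This reaches $1$ when $k=O(\sqrt{\log n})$.

### 4.2 Overview of the Solution

**Phase 1: Census Smoothing.** For $i\in[k]$, let $E_i$ be the Markov operator that redraws every slot at vertex $i$ with a fair coin. These operators commute and are idempotent. Put
$$S=\prod_{i=1}^k\Big(\big(1-\tfrac1k\big)\mathrm{Id}+\tfrac1kE_i\Big),\qquad Q_G=SP_G,\qquad f(G)=\big(\sqrt{Q_G(H)}\big)_H,$$
where $H$ ranges over graphs on $[k]$. Thus $S$ selects each vertex independently with probability $1/k$ and redraws the slots at the selected vertices. The unit vector $f(G)$ lies in the $D$-dimensional space $\mathcal V$ of isomorphism-invariant vectors.

The $i$-th factor of $S$ has inverse $(\mathrm{Id}-E_i/k)/(1-1/k)$. Hence $\|S^{-1}\|_{1\to1}\le(\frac{k+1}{k-1})^k\le9$. By Cauchy–Schwarz,
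$$\tfrac12\|P_G-P_{G'}\|_1\le\tfrac92\|Q_G-Q_{G'}\|_1\le9\|f(G)-f(G')\|.\tag{2}$$

**Phase 2: Perturbation.** We sample a point of $\mathcal V$ from an envelope of Gaussian densities. Its scale is set by the following quantity.

**Definition 4.1 (Width Sensitivity).** *A map $f$ has width sensitivity at most $W$ if, for all $G$ and all $t\ge0$,*
$$w\big(\{f(G')-f(G):d(G,G')\le t\}\big)\le Wt.$$

**Phase 3: Projection.** We return the graph that best fits the sampled point.

> **Algorithm 1: Census Release**
>
> **Input:** Graph $G$; motif size $k$; budget $\epsilon$; the bound $W$ from Theorem 4.3.
>
> 1. Set $\sigma=4W/\epsilon$.
> 2. Sample $y\in\mathcal V$ with density proportional to
> $$\max_{G'}\ \exp\Big(-\frac\epsilon2\,d(G,G')-\frac{\|y-f(G')\|^2}{2\sigma^2}\Big).$$
> 3. Return a graph $\hat G$ on $[n]$ minimizing $\|y-f(\hat G)\|$, breaking ties in a fixed order.

### 4.3 Sensitivity Analysis

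Let $u$ now be uniform in $[n]^k$. Let $\gamma$ be the probability that its entries are distinct; since $k^2\le n$, we have $\gamma\ge1/2$. If the entries are distinct, let $\varphi^G_H(u)$ be $1/\gamma$ times the probability that smoothing turns $G[u]$ into $H$. Otherwise let it be $0$. Then $\mathbb E\varphi_H^G=Q_G(H)>0$. Put $B=kM$.

Smoothing ensures that fixing a few vertices cannot make any motif much more likely.

**Lemma 4.1.** *For every $J\subseteq[k]$ and every value of $u_J$,*
$$\mathbb E[\varphi_H^G\mid u_J]\le2B^{|J|}Q_G(H).$$

*Proof.* Let $q$ be the probability that a sample from $Q_G$ agrees with $H$ on $[k]\setminus J$. Drop the conditions on the slots meeting $J$, and require distinctness only outside $J$. This bounds the left side by $q/\gamma\le2q$.

Independently of the smoothed graph on $[k]\setminus J$, all vertices of $J$ are selected with probability $k^{-|J|}$. The slots meeting $J$ then agree with $H$ with probability at least $M^{-|J|}$. Hence $Q_G(H)\ge B^{-|J|}q$. □

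**Staircase Sampling.** Fix an integer $L\ge0$ and put $m_\ell=kB\,2^\ell$. For each $i\in[k]$, draw an independent sequence of i.i.d. uniform vertices. Let $\mu_i^\ell$ be the empirical measure of its first $m_\ell$ terms. Define a random signed measure on $[n]^k$ by
$$\nu=\bigotimes_{i=1}^k\mu_i^L+\sum_{i=1}^k\ \sum_{\ell=L+1}^{2L}(\mu_i^\ell-\mu_i^{\ell-1})\otimes\bigotimes_{j\ne i}\mu_j^{2L-\ell}.\tag{3}$$
In every tuple used by $\nu$, entries $i$ and $j$ come from prefixes of lengths $m_\ell$ and $m_{2L-\ell}$, for some $0\le\ell\le2L$. So $\nu$ *inspects* at most
$$\tbinom k2(2L+1)(kB)^24^L\tag{4}$$
sampled pairs of vertices. The next lemma, proved in Appendix A, shows that the variance of $\nu$ decreases almost in inverse proportion to this number.

**Lemma 4.2.** *Let $\psi:[n]^k\to\mathbb R$ satisfy $\mathbb E[\,|\psi|\mid u_J]\le\kappa B^{|J|}$ for all $J$ and $u_J$. Then*
$$\mathbb E\big(\nu(\psi)-\mathbb E\psi\big)^2\le v\,\kappa\,\mathbb E|\psi|,\qquad\text{where } v=16k(L+1)^2\,4^{-L}.$$

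**Theorem 4.3.** *Fix $G$ and $1/N\le\rho\le1$, and let $K=\{f(G'):d(G,G')\le\rho N\}$. For all $\alpha\ge n^{-3}$,*
$$\ln\mathrm{Pack}(K,\alpha)=O\big(k^9M^2\rho^2\alpha^{-2}\log^4n\big).\tag{5}$$
*Consequently, $f$ has width sensitivity at most $W=O(k^{9/2}Mn^{-2}\log^3n)$.*

*Proof.* **Step 1: Estimating a nearby census.** Fix $G'$ with $d(G,G')\le\rho N$. For a motif $H$, write
$$p=Q_G(H),\qquad p'=Q_{G'}(H),\qquad\Delta_H=\mathbb E|\varphi^{G'}_H-\varphi^G_H|\ge|p-p'|.$$
A random tuple of distinct vertices contains a changed slot with probability at most $k^2\rho$. Hence
$$\sum_H\Delta_H\le2k^2\rho.\tag{6}$$
Consider two estimates of $p'$, namely $p_1=\nu(\varphi^{G'}_H)$ and $p_2=p+\nu(\varphi^{G'}_H-\varphi^G_H)$. Lemmas 4.1 and 4.2 give
$$\mathbb E(p_1-p')^2\le2v\,p'^2,\qquad\mathbb E(p_2-p')^2\le2v(p+p')\Delta_H.$$
If $p_2\ge p/3$, set $\hat p_H=p_2$. Otherwise let $\hat p_H$ be the point of $[0,p/2]$ nearest to $p_1$. We claim that
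$$\big(\sqrt{\hat p_H}-\sqrt{p'}\big)^2\le\frac{27(p_2-p')^2}{p+p'}+\mathbf 1[p'\le p/2]\,\frac{(p_1-p')^2}{p'}.\tag{7}$$

*Case 1: $p_2\ge p/3$.* The left side is at most $(p_2-p')^2/(p_2+p')\le3(p_2-p')^2/(p+p')$.

*Case 2: $p_2<p/3$ and $p'\le p/2$.* The left side is at most $(\hat p_H-p')^2/p'\le(p_1-p')^2/p'$.

*Case 3: $p_2<p/3$ and $p'>p/2$.* The left side is at most $p'$. Also $p'-p_2\ge p'/3$ and $p+p'\le3p'$, so the first term on the right is at least $p'$.

This proves (7). If $p'\le p/2$, then $p'\le\Delta_H$. The right side of (7) therefore has expectation at most $56v\Delta_H$. By (6), the vector $\hat f(G')=(\sqrt{\hat p_H})_H$ satisfies
$$\mathbb E\|\hat f(G')-f(G')\|^2\le1792\,k^3(L+1)^24^{-L}\rho.\tag{8}$$

**Step 2: Counting descriptions.** By (6), $\|f(G')-f(G)\|^2\le\|Q_{G'}-Q_G\|_1\le2k^2\rho$. So $\mathrm{Pack}(K,\alpha)=1$ if $\alpha^2\ge2k^2\rho$.

Otherwise choose the least $L$ for which the right side of (8) is at most $\alpha^2/8$. Then $1\le L=O(\log n)$, and minimality gives $4^L=O(k^3\rho\alpha^{-2}\log^2n)$.

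Given $G$ and the sampled sequences, $\hat f(G')$ is determined by the set of inspected slots in which $G'$ differs from $G$. Call this set the *description* of $G'$. A sampled pair contains at most $b\rho$ changed slots in expectation. By (4), the expected size of the description is at most
$$s=k^2(2L+1)(kB)^24^L\rho=O\big(k^9M^2\rho^2\alpha^{-2}\log^3n\big).$$
By Markov's inequality, with probability at least $3/4$ the description has size at most $8s$ and $\|\hat f(G')-f(G')\|\le\alpha$.

Take any family of graphs in the ball whose $f$-values are pairwise more than $2\alpha$ apart. Some choice of sequences succeeds for at least three quarters of the family, and these graphs must have distinct descriptions. So the family has size at most $\frac43(N+1)^{\lfloor8s\rfloor}$. If $8s<1$, its size is at most $1$. In either case the logarithm of its size is $O(s\log n)$, which proves (5).

**Step 3: Bounding the width.** Apply Dudley's inequality. The integrand vanishes for $\alpha\ge1$. For $\alpha<n^{-3}$ it is at most $\sqrt N\le n$, so this range contributes at most $n^{-2}\le\rho$. By (5), the remaining range contributes $O(k^{9/2}M\rho\log^3n)$. Taking $\rho=t/N$ proves the claim for $1\le t\le N$. For $t<1$ the ball is a single point, and for $t>N$ it equals the ball of radius $N$. □

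### 4.4 Algorithm Analysis

**Privacy Analysis.** The envelope gives pure privacy directly.

**Theorem 4.4.** *Algorithm 1 satisfies $\epsilon$-edge-CDP.*

*Proof.* Changing one slot of $G$ changes every $d(G,G')$ by at most $1$. The unnormalized density and its integral therefore each change by a factor of at most $e^{\epsilon/2}$. The last step is post-processing. □

**Utility Analysis.** The next theorem uses no property of the census beyond its width sensitivity. It is proved in Appendix B.

**Theorem 4.5.** *Let $f$ be any map from graphs on $[n]$ to a $D$-dimensional Euclidean space, with width sensitivity at most $W$. Then Algorithm 1 satisfies*
$$\mathbb E\|f(\hat G)-f(G)\|=O\Big(\frac W\epsilon\sqrt{\min\{D,\epsilon N\}}\Big).$$

*Proof of Theorem 1.1(1).* Combine (2) with Theorems 4.3–4.5, using $k\le\log n$ and $N\le n^2$. The error is also at most $1$, since the output is a graph. □

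**Complexity Analysis.** Algorithm 1 optimizes over all $2^N$ graphs. Under approximate privacy, the $\sqrt D$ dependence can be obtained without this search and without logarithms of $n$. The proof is in Appendix C.

**Theorem 4.6.** *Let $2\le k\le\sqrt n$, $0<\epsilon\le1$, and $0<\delta\le1/2$. There is an $(\epsilon,\delta)$-edge-CDP algorithm with error*
$$O\Big(\frac{k^3M\sqrt{D\log(1/\delta)}}{\epsilon n^2}\Big)$$
*that uses $2^{O(k^2)}$ arithmetic operations and Gaussian samples, given $P_G$.*

## 5 LOWER BOUNDS FOR CENSUS RELEASE

### 5.1 Problem Statement and Strawman Solution

**Problem 2.** *Let $\mathcal A$ be an $(\epsilon,\delta)$-edge-CDP algorithm for the $k$-census, with $2/n^2\le\epsilon\le1$ and $\delta\le\epsilon/4$. Bound its error $R$ from below.*

Apply Definition 3.2 to an event and, in the reverse direction, to its complement. Adding the two inequalities shows that one edge changes the output law by at most $(e^\epsilon-1+2\delta)/(e^\epsilon+1)\le3\epsilon/4$ in total variation. With $g=\lfloor1/\epsilon\rfloor$, we get
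$$d(G,G')\le g\quad\Longrightarrow\quad\mathrm{TV}(\mathcal A(G),\mathcal A(G'))\le3/4.\tag{9}$$
Deleting a vertex maps the $k$-census to the $(k-1)$-census and does not increase $\ell_1$ distances. So a lower bound for one motif size holds for all larger sizes.

**Strawman Solution.** Compare the empty graph with a graph having one edge on each of $\min\{g,\binom n2\}$ distinct pairs. Their $2$-censuses are at distance at least $\Lambda^{-2}$. By (9),
$$R=\Omega(\Lambda^{-2}).\tag{10}$$
This argument hides only one bit, and its bound does not grow with $k$.

### 5.2 Overview of the Attack

**Phase 1: Graph Generation.** We hide $a^2$ bits in a graph that also contains a public core and public marker vertices.

**Phase 2: Query Extraction.** Two runs of $\mathcal A$ give estimates of many linear queries about the bits.

**Phase 3: Resampling.** We draw a second bit vector from the posterior distribution. Privacy makes it far from the first, while accuracy makes their query answers close. Comparing the two facts bounds $R$.

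### 5.3 Graph Generation

Let $k$ be at least a large constant $k_0$. Put
$$r=k-5,\qquad T=\lfloor2^{b(r-1)/2-1}\rfloor,\qquad M_0=2^{br}=\Theta(M).$$
Two vertices of a graph are *twins* if they have the same edges to and from every third vertex.

**Definition 5.1 (Readable Set).** *For a graph $\Gamma$ on $[T]$, an $r$-set $I\subseteq[T]$ is readable if:*

- *(a) $\Gamma[I]$ has no twins, and each of its vertices has two disjoint triangles among its neighbors in $I$;*
- *(b) inclusion is the only isomorphism from $\Gamma[I]$ onto an induced subgraph of $\Gamma$.*

**Lemma 5.1.** *For some $\Gamma$, at least half of the $r$-sets are readable.*

The proof is in Appendix D. Fix such a $\Gamma$, and let $\mathcal I$ be its family of readable sets. Assume $T\le n/k$, and fix an integer $1\le a\le\Lambda/(2k)$. For $x\in\{\pm1\}^{a^2}$, build $G_x$ from three parts.

- **Core.** Replace each $\tau\in[T]$ by $q=\lfloor(1-3/k)n/T\rfloor$ pairwise nonadjacent vertices of *type* $\tau$. Edges between types follow $\Gamma$.
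- **Private users.** Two sets $U$ and $U'$ each consist of $a$ groups of $\lceil\sqrt g\rceil$ vertices, so each has at most $n/k$ vertices. Each group $i$ has an independent, uniformly random public *signature* $\xi_i\in(\{0,1\}^b)^T$, which specifies its edges to and from each type. For each pair $e=\{i,j\}$ of a group in $U$ and a group in $U'$, fix $g$ slots from the first group to the second. These *secret slots* are present exactly when $x_e=1$. There are no other edges inside $U\cup U'$.
- **Markers.** The remaining vertices form a set $Z$ with $|Z|\ge n/k$. All slots inside $Z$, and between $Z$ and $U\cup U'$, are present. No marker is adjacent to the core.

Let $G_x^\circ$ be obtained from $G_x$ by deleting all edges at markers.

### 5.4 Query Extraction

For $I\in\mathcal I$ and $s,s'\in(\{0,1\}^b)^I$, define the linear query
$$Y_{I,s,s'}(x)=\sum_{e=\{i,j\}}x_e\Big(\mathbf 1\big[\xi_i|_I=s,\ \xi_j|_I=s'\big]+\mathbf 1\big[\xi_j|_I=s,\ \xi_i|_I=s'\big]\Big).$$
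We write $\mathbb E_I$ for the average over $\mathcal I$.

**Lemma 5.2.** *From the signatures and independent runs of $\mathcal A$ on $G_x$ and $G_x^\circ$, one can compute estimates $\hat Y$ such that*
$$\mathbb E\,\mathbb E_I\sum_{s,s'}|\hat Y_{I,s,s'}-Y_{I,s,s'}(x)|=O(\Lambda^2R/k^2).$$

*Proof.* Let $\mathcal H(I,\{s,s'\})$ be the family of motifs of the following form. The vertices split into a copy of $\Gamma[I]$ and a five-vertex clique. Three clique vertices, called *bare*, have no neighbor in the copy. The other two attach to the copy according to $s$ and $s'$.

These families are disjoint. Indeed, a bare vertex has four neighbors, while a vertex of the copy has at least six. So the clique is the closed neighborhood of any vertex with four neighbors. Property (b) then determines $I$ and the labeling of the copy, and hence $\{s,s'\}$.

Let $F(x)$ be the number of $k$-sets inducing a motif of $\mathcal H(I,\{s,s'\})$ in $G_x$, minus the same number in $G_x^\circ$. These motifs have no isolated vertex. Therefore $F(x)$ counts exactly those $k$-sets of $G_x$ that induce such a motif and contain a marker.

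Consider one of these sets. Since $U\cup U'$ is bipartite, every triangle in $Z\cup U\cup U'$ contains a marker. If a marker belonged to the copy of $\Gamma[I]$, then a triangle among its neighbors in the copy would contain a second marker. The two markers would be twins, contradicting (a).

So a marker lies in the clique, and the whole clique lies in $Z\cup U\cup U'$. One of the three bare vertices is then a marker. It has no neighbor in the copy, so the copy lies in the core. The copy's vertices have distinct types by (a), and the vertex labeled $\tau$ has type $\tau$ by (b).

The clique has at most one vertex in each of $U$ and $U'$. If it misses one of these sets, the $k$-set contains no secret slot, and its contribution does not depend on $x$. Otherwise the clique consists of three markers and the ends of a present secret slot, and these ends have attachments $\{s,s'\}$. Conversely, every $k$-set of this last form is counted. Thus
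$$F(x)=F_0+\tbinom{|Z|}3q^rg\cdot\#\big\{e=\{i,j\}:x_e=1,\ \{\xi_i|_I,\xi_j|_I\}=\{s,s'\}\big\},$$
where $F_0$ is public. Solving for $Y_{I,s,s'}(x)$ and substituting the outputs of $\mathcal A$ defines $\hat Y$.

The two runs have total expected $\ell_1$ error at most $4\binom nkR$ in the motif counts. Because the families are disjoint, the quantity in the lemma is at most
$$\frac{16\binom nkR}{|\mathcal I|\binom{|Z|}3q^rg}.$$
We have $qT\ge(1-4/k)n$ and $T\ge2r^2$, so $|\mathcal I|q^r=\Omega(n^r/r!)$. Also $\binom{|Z|}3=\Omega(n^3/k^3)$, $k!/r!=\Omega(k^5)$, and $g\ge1/(2\epsilon)$. The bound follows. □

### 5.5 Attack Analysis

A *character* is a parity function of the bits of a signature, with values $\pm1$. Its *support* is the set of types whose bits it uses. Fix an integer $1\le h\le r$, and call a character *large* if its support has at least $h$ types. Let $\omega$ be the fraction of large characters among the $M_0$ characters supported inside a given $r$-set. Let
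$$\beta=\Pr[\,|I\cap I'|\ge h\,]$$
for independent uniform $I,I'\in\mathcal I$.

**Theorem 5.3.** *Under the assumptions of Section 5.3, if $a\le\omega^2/(64\sqrt\beta)$, then*
$$R=\Omega\big(\omega^3k^2a\min\{a,M_0\}/\Lambda^2\big).$$

*Proof.* Draw $x$ uniformly, and let $y$ be the pair of outputs in Lemma 5.2. Let $x'$ be a conditionally independent copy of $x$ given $y$ and the signatures $\xi$. Put $\zeta=x-x'$ and
$$A_p=\mathbb E\,\mathbb E_I\sum_{s,s'}|Y_{I,s,s'}(\zeta)|^p,$$
where $\mathbb E$ includes the signatures. The triples $(x,y,\xi)$ and $(x',y,\xi)$ have the same law. So Lemma 5.2 gives
$$A_1=O(\Lambda^2R/k^2).\tag{11}$$

**Step 1: Covariance.** Condition on $\xi$, and let $m=\mathbb E[x\mid y]$. Then
$$\Sigma:=\mathbb E[\zeta\zeta^\top]=2\,\mathrm{Id}-2\,\mathbb E[mm^\top].$$
The eigenvalues of $\Sigma$ lie in $[0,2]$, so $\|\Sigma\|_F\le2a$.

The number $\mathbb E|m_e|$ is the total variation distance between the laws of $y$ given $x_e=1$ and given $x_e=-1$. Applying (9) to both runs bounds it by $1-(1/4)^2=15/16$. Since $m_e^2\le|m_e|$, we get $\Sigma_{ee}\ge1/8$.

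**Step 2: Second moment.** For groups $i,i'$, let
$$L_I(i,i')=\frac1{M_0}\sum_\chi\chi(\xi_i)\chi(\xi_{i'}),$$
summed over the large characters supported inside $I$. For $e=\{i,j\}$ and $e'=\{i',j'\}$, let
$$K_I(e,e')=L_I(i,i')L_I(j,j')+L_I(i,j')L_I(j,i'),\qquad K=\mathbb E_IK_I.$$
Apply Parseval's identity in $(s,s')$ and keep only pairs of large characters. This gives
$$\sum_{s,s'}Y_{I,s,s'}(\zeta)^2\ge2\,\zeta^\top K_I\,\zeta.$$

Since $L_I(i,i)=\omega$, we have $K(e,e)\ge\omega^2$. If $e\ne e'$, some group $i\in e$ is not in $e'$. As a function of $\xi_i$, the entry $K_I(e,e')$ is a linear combination of large characters supported inside $I$. Hence $\mathbb E[K_I(e,e')K_{I'}(e,e')]=0$ unless $|I\cap I'|\ge h$. As $|K_I(e,e')|\le2$, it follows that $\mathbb E\,K(e,e')^2\le4\beta$.

The off-diagonal part of $K$ therefore has expected Frobenius norm at most $2a^2\sqrt\beta$. By Step 1,
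$$A_2\ge2\,\mathbb E\,\mathrm{tr}(K\Sigma)\ge2\Big(\frac{\omega^2a^2}8-4a^3\sqrt\beta\Big)\ge\frac{\omega^2a^2}8.$$

**Step 3: Fourth moment.** Fix $I$, and let $n_s$ be the number of groups $i$ with $\xi_i|_I=s$. Given $\xi$, both $Y_{I,s,s'}(x)$ and $Y_{I,s,s'}(x')$ are Rademacher sums of variance at most $2n_sn_{s'}$. Hence
$$\mathbb E[Y_{I,s,s'}(\zeta)^4\mid\xi]\le192\,n_s^2n_{s'}^2.$$
The sum $\sum_sn_s^2$ equals $2a$ plus twice the number of pairs of groups that agree on $I$. These agreements are pairwise independent, and each has probability $1/M_0$. Therefore
$$A_4=O\big((a+a^2/M_0)^2\big).$$

Hölder's inequality now gives $A_1\ge A_2^{3/2}A_4^{-1/2}=\Omega(\omega^3a\min\{a,M_0\})$. Comparing with (11) finishes the proof. □

*Proof of Theorem 1.1(2) and (3).* If $\Lambda$ is bounded by a constant, both parts follow from (10). So let $\Lambda$ be large, and first suppose $k\le k_1:=\lceil(\log\Lambda)/b\rceil$. Then $2k\le\Lambda$ and $T\le2\sqrt\Lambda\le n/k$.

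For part (3), choose $C\ge k_0$ and take $h=\lceil r/2\rceil$. Each type of $I$ lies in the support of a random character independently with probability $1-2^{-b}\ge1/2$. Hence $\omega\ge1/2$. Also
$$\beta\le2\tbinom rh(r/T)^h=2^{-\Omega(k^2)}.$$
For sufficiently large $C$, the choice $a=\lfloor\Lambda/(2k)\rfloor$ therefore satisfies the hypothesis of Theorem 5.3. It gives $R=\Omega(\min\{1,kM/\Lambda\})$.

For part (2), the case $k<k_0$ follows from (10). Otherwise take $h=r$. Then $\omega\ge2^{-r}$ and
$$1/\beta=|\mathcal I|\ge\tfrac12(T/r)^r\ge2^{-O(k)}D.$$
Put $a=\lfloor\min\{\Lambda/(2k),\ \omega^2/(64\sqrt\beta)\}\rfloor$. If $a=0$, then $D=2^{O(k)}$ and (10) suffices. If $a\ge1$, Theorem 5.3 gives
$$R\ge2^{-O(k)}\min\{\sqrt D,\Lambda\}/\Lambda^2\ge2^{-O(k)}\Phi.$$

Finally, since $\Lambda$ is large, part (3) applies at $k_1$ and gives $R=\Omega(1)$. This bound extends to all $k>k_1$, which proves both parts in that range. □

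## 6 CONCLUSION

We have determined the worst-case total variation error of edge-private census release, up to a factor $2^{O(\sqrt{\log n})}$, for all motif sizes and all $2/n^2\le\epsilon\le1$. The largest motif size that permits vanishing error is $\log(\epsilon n^2)/(2b)-O(\log\log n)$.

Three questions remain. For $k=O(\sqrt{\log(\epsilon n^2)})$, our bounds differ by $2^{O(k)}$ in addition to logarithmic factors. We do not know an efficient algorithm attaining the rate when $D_k>\epsilon n^2$. Finally, our hard graphs are dense, so the optimal error under an out-degree bound, as used in [29], is not settled here.

## APPENDIX

## A PROOF OF LEMMA 4.2

Use Hoeffding's orthogonal decomposition $\psi=\sum_J\psi_J$. Here $\psi_J$ depends only on $u_J$ and has mean zero in each of those variables. Put $V=\kappa\,\mathbb E|\psi|$. Then
$$\mathbb E\psi_J^2\le\mathbb E\big(\mathbb E[\psi\mid u_J]\big)^2\le B^{|J|}V.$$
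Apply a product of independent empirical measures, of sizes $n_1,\dots,n_k$, to the functions $\psi_J$. The results are orthogonal for different $J$. The result for $J$ has second moment
$$\frac{\mathbb E\psi_J^2}{\prod_{j\in J}n_j}\le V\prod_{j\in J}\frac B{n_j}.$$
Note that $B/m_\ell=2^{-\ell}/k$.

The correction term $(i,\ell)$ in (3) annihilates $\psi_J$ unless $i\in J$. In particular, $\nu(\psi_\emptyset)=\mathbb E\psi$. The remaining contributions are of three kinds.

*Singletons.* Telescoping gives $\nu(\psi_{\{i\}})=\mu_i^{2L}(\psi_{\{i\}})$. The sum over $i$ has second moment at most $4^{-L}V$.

*Sets with $|J|\ge2$ in the main term.* Their total second moment is at most
$$V\sum_{j\ge2}\tbinom kj(2^{-L}/k)^j\le4^{-L}V.$$

*Sets with $|J|\ge2$ and $i\in J$ in the correction term $(i,\ell)$.* This term is a difference of two product measures. For each of them the total second moment is at most
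$$V\cdot\frac{2^{1-\ell}}k\Big(\big(1+2^{\ell-2L}/k\big)^{k-1}-1\Big)\le\frac{4\cdot4^{-L}V}k,$$
using $e^s-1\le2s$ for $0\le s\le1$.

There are $kL$ correction terms. By the triangle inequality in $L^2$,
$$\|\nu(\psi)-\mathbb E\psi\|_{L^2}\le(2+4L\sqrt k)\sqrt{4^{-L}V}\le\sqrt{vV}.\qquad\square$$

## B PROOF OF THEOREM 4.5

Fix $G$. Put $z=(y-f(G))/\sigma$ and $\tau_{G'}=(f(G')-f(G))/\sigma$. Write $\mathbb E_0$ for expectation when $z$ is standard Gaussian, and $\mathbb E$ for expectation under the algorithm. Relative to the standard Gaussian law, $z$ has density $\Psi/\mathbb E_0\Psi$, where
$$\Psi(z)=\max_{G'}\exp\Big(\langle z,\tau_{G'}\rangle-\tfrac12\|\tau_{G'}\|^2-\tfrac\epsilon2d(G,G')\Big)\ge1.$$

For $j\ge1$, let $K_j=\{\tau_{G'}:d(G,G')\le2j/\epsilon\}$ and
$$\Psi_j(z)=\max_{\tau\in K_j}\exp\big(\langle z,\tau\rangle-\|\tau\|^2/2\big).$$
Then $\Psi\le\sum_{j\ge1}e^{1-j}\Psi_j$. By the choice of $\sigma$, we have $w(K_j)\le j/2$. By (1), every $\tau\in K_j$ has $\|\tau\|^2\le\pi j^2/2$. Vitale's inequality, applied to $K_j$ and to $2K_j$, gives
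$$\mathbb E_0\Psi_j\le e^{j/2},\qquad\mathbb E_0\Psi_j^2\le e^{j+\pi j^2/2}\le e^{3j^2}.$$

Let $h$ be $1$-Lipschitz, and put $X=(h-\mathbb E_0h)_+$. Gaussian concentration gives $\mathbb E_0(X-3j)_+^2\le2e^{-9j^2/2}$. By Cauchy–Schwarz,
$$\mathbb E_0[\Psi_jX]\le3j\,e^{j/2}+\sqrt2\,e^{3j^2/2-9j^2/4}.$$
These bounds are summable against $e^{1-j}$, and $\mathbb E_0\Psi\ge1$. After rescaling, every $\lambda$-Lipschitz function $h$ therefore satisfies
$$\mathbb Eh(z)\le\mathbb E_0h(z)+O(\lambda).\tag{12}$$

Let $\eta=\|f(\hat G)-f(G)\|$. Since $f(\hat G)$ is at least as close to $y$ as $f(G)$ is,
$$\eta\le2\sigma\|z\|,\qquad\eta^2\le2\sigma\max_{G'}\langle z,f(G')-f(G)\rangle.$$
By (12), the first inequality gives $\mathbb E\eta=O(\sigma\sqrt D)$. The maximum in the second has Gaussian mean at most $WN$. By (1), its Lipschitz constant is at most $\sqrt{2\pi}\,WN$. Thus $\mathbb E\eta=O(\sqrt{\sigma WN})$. Substituting $\sigma=4W/\epsilon$ proves the theorem. □

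## C PROOF OF THEOREM 4.6

Lemma 4.1 and (6) need only $k^2\le n$. Let $d(G,G')=1$, and use the notation of Step 1 in the proof of Theorem 4.3. The functions $\varphi^G_H$ and $\varphi^{G'}_H$ agree unless both ends of the changed slot occur in $u$. Summing over their two positions and applying Lemma 4.1 gives
$$\Delta_H\le2k^2B^2(p+p')/n^2.$$
Together with (6) for $\rho=1/N$, this yields
$$\|f(G)-f(G')\|^2\le\sum_H\frac{\Delta_H^2}{p+p'}=O(k^6M^2/n^4).$$

The Gaussian mechanism [8] gives $(\epsilon,\delta)$-privacy with noise of standard deviation $O(\sqrt{\log(1/\delta)}/\epsilon)$ times the $\ell_2$ sensitivity. Apply it to $f(G)$ in $\mathcal V$, and project the result onto the unit ball to obtain $y$. The projection does not increase the distance to $f(G)$.

Output $S^{-1}$ applied to the coordinatewise square of $y$. As in (2), the loss is at most $9\|y-f(G)\|$, whose expectation satisfies the stated bound. All vectors and matrices involved have size $2^{O(k^2)}$. □

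## D PROOF OF LEMMA 5.1

Choose $\Gamma$ uniformly at random and fix $I$. It suffices to show that $I$ is readable with probability $1-o(1)$ as $r\to\infty$.

*Property (a).* Twins exist with probability at most $r^22^{2-r}$. For a fixed vertex, take $\lfloor(r-1)/3\rfloor$ disjoint triples among the other vertices of $I$. Each triple is a triangle in its neighborhood independently with probability at least $2^{-6}$. So the probability of fewer than two successes is exponentially small in $r$. A union bound over the vertices finishes this case.

*Property (b).* Consider an injection $\phi:I\to[T]$ that sends $p$ vertices outside $I$ and moves $i$ others within $I$. There are at most $\binom rpT^pr^{2i}$ such maps. The slots meeting the first $p$ vertices have distinct images, none of which lies inside $I$. Given $\Gamma[I]$, they are all preserved with probability $2^{-b(\binom p2+p(r-p))}$.

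Among the other $r-p$ vertices, at least $i(r-p-1)/2$ pairs contain a moved vertex. At most $i/2$ of these pairs are mapped to themselves. So at least $i(r-p-2)/2$ slots $e$ among these vertices satisfy $\phi(e)\ne e$. The equations $\Gamma(e)=\Gamma(\phi(e))$ for these slots form disjoint paths and cycles of length at least two. At least half of the equations are therefore independent, and they all hold with probability at most $2^{-i(r-p-2)/4}$.

The choice of $T$ gives
$$T^p\,2^{-b(\binom p2+p(r-p))}\le2^{-p-p(r-p)/2}.$$
Since $i\le r-p$, we also have
$$\frac{p(r-p)}2+\frac{i(r-p-2)}4\ge\frac{p(r-p)}4+\frac{i(r-2)}4.$$
Summing over $(p,i)\ne(0,0)$, property (b) fails with probability at most
$$\Big(\sum_{p=0}^r\tbinom rp2^{-p-p(r-p)/4}\Big)\Big(\sum_{i\ge0}\big(r^22^{-(r-2)/4}\big)^i\Big)-1.$$
In the first sum, the terms $p=0$ and $p=r$ equal $1$ and $2^{-r}$. The other terms total at most $2\sum_{j\ge1}(r2^{-r/8})^j=o(1)$. The second sum is also $1+o(1)$. Hence the failure probability is $o(1)$. □
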